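# Static models for locating moving service facilities

Claude

*Autonomous unpublished manuscript*

**Abstract** We show that dynamic location problems with $n$ demand trajectories in $L^p$, for fixed $1\le p<\infty$, reduce to static ones. A weighted sample of $O(\varepsilon^{-2}n\log^3(n/\varepsilon))$ time epochs reproduces, up to a factor $1+\varepsilon$, the bounds on the distances to the demand that a moving facility can attain. The same sample serves for every nondecreasing objective of these distances and any number of facilities. For $p\ne2$, small $\varepsilon$ and $n$ at least a constant multiple of $\log(1/\varepsilon)$, the number of epochs is optimal up to logarithmic factors. A larger, polynomial sample also covers interacting facilities. Finally, we consider the allocation of the demand to $k$ facilities, with cost a weighted sum of $r$-th powers of distances for fixed $r\ge1$. Here we construct a static model of dimension $k\,\varepsilon^{-O(1)}\log^3(2k)$, independent of $n$, that preserves the cost of every allocation up to a factor $1+\varepsilon$.

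**Keywords** Location · Dynamic Weber problem · Dimension reduction

## 1 Introduction

A dynamic location problem asks for the trajectories of service facilities that attend a demand which moves during a planning horizon. The unknowns are functions, whereas most methods of location analysis are designed for points of a finite dimensional space. It is therefore basic to know how far the dynamic theory is from the static one.

Abdel-Malek (1985) and Drezner and Wesolowsky (1991) studied early models with moving demand. Puerto and Rodríguez-Chía (1999) formulated the Weber problem in $L^p$, and Puerto and Rodríguez-Chía (2006) allowed a general increasing function of the distances. The latter paper shows that solving the static problem at each epoch does not solve the dynamic one, and it proposes multifacility and conditional problems for further study. We prove that all these problems are approximated by one static problem, in which a few selected epochs are the coordinates.

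For $p=2$ such reductions are known, because the mutual distances of the demand functions determine the problem. The sparsification theorem of Batson et al. (2012) then gives $O(n/\varepsilon^2)$ epochs. For allocation to $k$ facilities, Cohen et al. (2015) and Makarychev et al. (2019) obtained dimensions independent of $n$, in the latter case logarithmic in $k$.

For $p\ne2$, classical results preserve the mutual distances of $n$ points (Schechtman 1987, 2011; Ball 1990) or the norm on their linear span (Bourgain et al. 1989). They do not preserve location problems, since an optimal facility need not lie in that span. In fact, $\binom n2$ epochs preserve all mutual distances exactly, while Theorem 4.2 shows that an exact reduction of the location problems may need exponentially many. Coresets (see, for instance, Carmel et al. 2026) address the complementary task of reducing the number of demand points.

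We have three aims, for fixed $1\le p<\infty$:

1. to find a nearly linear number of epochs that serves all nondecreasing objectives of the distances to the demand, and a polynomial number when facilities also interact (Theorems 4.1 and 4.3);
2. to show that the first number is optimal up to logarithms when $p\neq2$, $\varepsilon$ is small and $n\ge C\log(1/\varepsilon)$ (Theorem 4.2);
3. to remove the dependence on $n$ for location-allocation with sums of powers of distances, including the $k$-median problem (Theorem 5.1).

To our knowledge, for $p\ne2$ these results are new even for demand points in a high dimensional space $\ell_p^d$.

Several ideas come from earlier work. Sampling after a change of density goes back to Schechtman (1987); see also Langberg and Schulman (2010). Our entropy estimate uses Maurey's empirical method (Pisier 1981), which Eskenazis (2024) applied to dimension reduction. The recursion in Lemma 3.1 is modelled on the emulators of Thorup and Zwick (2006). The lower bound adapts the harmonic analysis of Bourgain et al. (1989) and Li et al. (2021). In Section 5, storing a residual in an extra coordinate follows Sohler and Woodruff (2018), and allowing a small exceptional set follows Makarychev et al. (2019).

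Section 2 states the model and a duality lemma. Section 3 presents the sampling algorithm, and Section 4 proves its accuracy and the lower bound. Section 5 treats location-allocation, and Section 6 collects final remarks. The Appendix states the standard tools we use.

## 2 Model formulation and previous results

Let $I$ be a bounded interval, $1\le p<\infty$, and $X_p=L^p(I,\mathbb R^m)$ with $\|x\|^p=\int_I\sum_{l=1}^m|x_l(t)|^p\,dt$. We identify $X_p$ with the space of real $L^p$ functions on $\Omega=I\times\{1,\dots,m\}$. An *epoch* is a point $t\in\Omega$, that is, an instant together with a coordinate.

Throughout, $0<\varepsilon<1/2$. The letters $c,C$ denote positive constants that depend only on $p$ and may change from line to line.

Let $A=\{a_1,\dots,a_n\}$ consist of $n\ge2$ distinct demand functions, with fixed representatives, and write $a(t)=(a_i(t))_i$. For $g$ nondecreasing in each argument, consider

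$$\inf_{x_1,\dots,x_k\in X_p} g\big((\|x_u-a_i\|)_{u\le k,\ i\le n}\big).\tag{1}$$

This includes the Weber, center, ordered median, $k$-median and $k$-center problems, as well as their conditional versions, in which some facilities already exist.

**Definition 2.1** A *static model* of dimension $N$ is a family $\tilde a_1,\dots,\tilde a_n\in\ell_p^N$. It is *sampled* if $\tilde a_i=(\beta_j^{1/p}a_i(t_j))_{j\le N}$ for some epochs $t_j$ and weights $\beta_j\ge0$. It is *$\varepsilon$-faithful* if both of the following hold:

- For every $x\in X_p$ there is $y\in\ell_p^N$ with $\|y-\tilde a_i\|\le(1+\varepsilon)\|x-a_i\|$ for all $i$.
- For every $y\in\ell_p^N$ there is $x\in X_p$ with $\|x-a_i\|\le(1+\varepsilon)\|y-\tilde a_i\|$ for all $i$.

Neither $g$ nor $k$ appears in the definition. Suppose, as in the usual examples, that $0\le g(\theta u)\le\theta^rg(u)$ for $\theta\ge1$. Then the values of (1) in $X_p$ and in a faithful model agree within a factor $(1+\varepsilon)^r$. Solutions transfer in both directions with at most this loss.

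For $\lambda\in\mathbb R^n_+$ and $v\in\mathbb R^n$ put

$$\varphi(\lambda,v)=\min_{\xi\in\mathbb R}\sum_i\lambda_i|\xi-v_i|^p .$$

For $\lambda\ne0$ let $m_\lambda(v)$ be the smallest minimizer. It is nondecreasing in each $v_i$ and commutes with translations, so it is 1-Lipschitz for the maximum norm. Hence $m_\lambda(a(\cdot))\in X_p$, and

$$\Phi(\lambda):=\min_{x\in X_p}\sum_i\lambda_i\|x-a_i\|^p=\int_\Omega\varphi(\lambda,a(t))\,dt.\tag{2}$$

We write $\tilde\Phi$ for the corresponding function of a static model. The next lemma applies to both.

**Lemma 2.1** *Let $D\in\mathbb R^n$, $\eta\ge0$ and $\kappa\in(0,\infty]^n$. Suppose that $\Phi(\lambda)\le\sum_i\lambda_iD_i+\eta$ for all $\lambda\in\mathbb R^n_+$ with $\lambda\le\kappa$. Then there are $x$ and $s\in\mathbb R^n_+$ such that*

$$\|x-a_i\|^p\le D_i+s_i\ \text{ for all } i,\qquad s_i=0\ \text{ if }\kappa_i=\infty,\qquad\sum_{\kappa_i<\infty}\kappa_is_i\le\eta .$$

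*Proof* The set $U=\{u:\ \exists x\ \forall i\ \|x-a_i\|^p\le u_i\}$ is convex. Truncating $x$ to the order interval $[\min_ia_i,\max_ia_i]$ increases no distance, and this interval is weakly compact, also for $p=1$. Thus $U$ is closed.

Suppose that $U$ misses the compact convex set of permitted vectors $D+s$. Strict separation gives a vector $\lambda$, necessarily nonnegative, with

$$\Phi(\lambda)>\sum_i\lambda_iD_i+\eta\max_i\lambda_i/\kappa_i .$$

If the maximum is positive, scale $\lambda$ to make it $1$. If it is zero, multiply $\lambda$ by a large number. Either case contradicts the hypothesis. □

Taking $\kappa_i=\infty$ and $\eta=0$ gives the first assertion below. The second is immediate from (2).

**Corollary 2.1** *If $|\tilde\Phi-\Phi|\le\frac\varepsilon2\Phi$ on $\mathbb R^n_+$, the model is $\varepsilon$-faithful. Every $\varepsilon$-faithful model satisfies $|\tilde\Phi-\Phi|\le C\varepsilon\Phi$.*

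We also need two elementary inequalities. If $x$ minimizes $\sum_i\lambda_i\|x-a_i\|^p$ in any normed space, Minkowski's inequality gives, for every $x'$,

$$\Big(\sum_i\lambda_i\Big)\|x-x'\|^p\le2^p\sum_i\lambda_i\|a_i-x'\|^p.\tag{3}$$

For real $y,z$, distinguishing whether or not $|y|\le c\varepsilon|z|$ gives

$$\big||y-z|^p-|z|^p\big|\le\varepsilon|z|^p+C\varepsilon^{1-p}|y|^p.\tag{4}$$

## 3 The epoch sampling algorithm

An epoch is important if two trajectories are far apart at that epoch, compared with their overall distance. We therefore define

$$\sigma_A(t)=\max_{i\ne j}\frac{|a_i(t)-a_j(t)|^p}{\|a_i-a_j\|^p},\qquad S=\int_\Omega\sigma_A\ge1 .$$

For a set with one element we put $\sigma=0$.

**Algorithm.** Draw $t_1,\dots,t_N$ independently with density $\sigma_A/S$. Return the sampled model with weights $\beta_j=S/(N\sigma_A(t_j))$.

The analysis has two ingredients. The first improves the obvious bound $S\le\binom n2$.

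**Lemma 3.1** *Let $R=\lceil10^p\rceil$. Every set $A\subset X_p$ of $n$ functions satisfies $\int\sigma_A\le8^pRn$.*

*Proof* We use induction on $n$. For $n\le R$ the obvious bound suffices.

For $n>R$, let $B(a)$ consist of $R$ elements of $A$ nearest to $a$, including $a$, and let $r(a)$ be their largest distance to $a$. Scan $A$ in increasing order of $r(a)$, and select $a$ if $B(a)$ is disjoint from the sets of the elements already selected. The selected set $A'$ has at most $n/R$ elements. Each $a\in A$ has some $a^*\in A'$ with $\|a-a^*\|\le2r(a)$.

Mark the pairs of distinct elements $\{a,b\}$ with $b\in B(a)$ or $b=a^*$. There are at most $Rn$ of them. Let $u(t)$ be the maximum of $|a(t)-b(t)|/\|a-b\|$ over the marked pairs. Then $\int u^p\le Rn$.

An unmarked pair satisfies $r(a),r(b)\le\|a-b\|$, and hence $\|a^*-b^*\|\le5\|a-b\|$. Passing from $a$ to $b$ through $a^*$ and $b^*$ shows that

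$$\sigma_A^{1/p}\le4u+5\sigma_{A'}^{1/p}.$$

By Minkowski's inequality and the induction hypothesis,

$$\Big(\int\sigma_A\Big)^{1/p}\le4(Rn)^{1/p}+40\,n^{1/p}\le8(Rn)^{1/p}.\qquad\square$$

The second ingredient controls all weights $\lambda$ simultaneously. We state it in the generality needed in Section 5.

Let $b_1,\dots,b_n$ be measurable functions on a probability space with law $P$. Write $Pf$ for the mean of $f$, and $P_Nf$ for its mean over $N$ independent samples. Let $M\ge1$ and $K\ge2$, let $\mu$ be a probability vector on $\{1,\dots,n\}$, and let $O$ be a set of at most $K$ indices. Suppose that numbers $D_{io}$ satisfy

$$|b_i-b_o|^p\le MD_{io}\ \text{ everywhere},\qquad P|b_i-b_o|^p\le D_{io}\qquad(i\le n,\ o\in O).\tag{5}$$

Call $\lambda\ne0$ *admissible* if there is an *origin* $o\in O$ such that, with $\tau=1/\sum_i\lambda_i$,

$$\sum_i\lambda_iD_{io}\le1,\qquad\lambda_i(\tau+D_{io})\le K\mu_i\ \text{ for all }i.\tag{6}$$

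Put $f_\lambda(t)=\varphi(\lambda,b(t))$.

**Proposition 3.1** *If (5) holds and $N\ge M\log(2K)$, then*

$$\mathbb E\sup_{\lambda\ \mathrm{admissible}}|P_Nf_\lambda-Pf_\lambda|\le C\Big(\frac{M\log^3(KN)}N\Big)^{1/2}.$$

*Proof* *Step 1: an envelope.* For $\lambda$ admissible with origin $o$, let $\ell=\sum_i\lambda_i|b_i-b_o|^p$. Then $0\le f_\lambda\le\ell\le M$. Let $\Gamma$ be the supremum of $P_N\ell$ over all such $\lambda$ and $o$.

Put $\theta=N/M$ and $Y_{io}=P_N|b_i-b_o|^p/D_{io}$, with $0/0=0$. The variable $\theta Y_{io}$ is a sum of independent variables in $[0,1]$ with total mean at most $\theta$. Hence $\mathbb Ee^{\theta Y_{io}}\le e^{2\theta}$. Convexity and (6) give

$$e^{\theta\Gamma}\le1+K\sum_{o\in O}\sum_i\mu_ie^{\theta Y_{io}} .$$

Therefore $\mathbb E\Gamma\le2+\log(2K^2)/\theta\le4$.

From now on fix the sample, and let $\|\cdot\|_N$ be the norm of $L^2(P_N)$.

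*Step 2: sparse weights.* Fix $\lambda$ and its origin, and write $D_i=D_{io}$. Make $s$ independent draws. Each gives index $i$ with probability $\lambda_i(\tau+D_i)/2$, and a blank with the remaining probability. Define

$$\hat\lambda_i=\frac{2\,\#\{\text{draws equal to }i\}}{s(\tau+D_i)},$$

so that $\mathbb E\hat\lambda=\lambda$. We claim that

$$\mathbb E\|f_{\hat\lambda}-f_\lambda\|_N^2\le CM\Gamma/s.\tag{7}$$

Fix $t$, and write $v_i=b_i(t)-b_o(t)$ and $\ell=\ell(t)$. If $\ell=0$, both functions vanish at $t$. Otherwise let $F(\xi)=\sum_i\lambda_i|\xi-v_i|^p$, define $\hat F$ likewise from $\hat\lambda$, and put

$$R=4(\tau\ell)^{1/p},\qquad\Delta=\sup_{|\xi|\le R}|\hat F(\xi)-F(\xi)| .$$

We have $F(0)=\ell$, and $F(\pm R)\ge3\ell$ by Minkowski's inequality. So $F$ attains its minimum in $[-R,R]$, and $\min\hat F\le\min F+\Delta$.

If $\Delta\ge\ell$, then $\min\hat F\ge0\ge\min F-\Delta$. If $\Delta<\ell$, then $\hat F(\pm R)>\hat F(0)$, so $\hat F$ also attains its minimum in $[-R,R]$. In both cases $|f_{\hat\lambda}(t)-f_\lambda(t)|\le\Delta$.

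Let $W_i=(R+|v_i|)^p$. Then $W_i\le CM(\tau+D_i)$ and $\sum_i\lambda_iW_i\le C\ell$. The quantities $\hat F(0)$ and $R\hat F'(\xi)/p$, for almost every $|\xi|\le R$, are averages of $s$ independent terms. Each term has second moment at most

$$\sum_i\frac{2\lambda_iW_i^2}{\tau+D_i}\le CM\ell .$$

Since $\Delta\le|\hat F(0)-F(0)|+\int_{-R}^R|\hat F'-F'|$, Minkowski's integral inequality gives $\mathbb E\Delta^2\le CM\ell/s$. Averaging over the sample proves (7).

*Step 3: packing numbers.* All admissible functions have norm at most $\varrho=(M(1+\Gamma))^{1/2}\le2N$. Let $1/N\le\delta\le\varrho$ and $s=\lceil C\varrho^2/\delta^2\rceil$. Call a sequence of draws *good* for $\lambda$ if $\|f_{\hat\lambda}-f_\lambda\|_N\le\delta/4$. By (7), this has probability at least $1/2$.

Give index $i$ mass $\mu_i$, a blank mass $1$, and a sequence the product of the masses of its entries. The total mass is $2^s$. By (6), the good sequences for any $\lambda$ have mass at least $K^{-s}/2$.

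Consider $Q$ admissible vectors with a common origin whose functions are more than $\delta$ apart. If one sequence is good for several of them, the resulting functions $f_{\hat\lambda}$ are more than $\delta/2$ apart. These functions take values in $[0,2M]$. They differ only through $\tau$, so they are pointwise ordered, and their $P_N$-means are therefore at least $\delta^2/(8M)$ apart. Thus a sequence is good for at most $1+16M^2/\delta^2$ of the vectors, and

$$Q\le2(2K)^s(1+16M^2/\delta^2).$$

There are at most $K$ origins. The logarithm of the $\delta$-packing number of the whole class is consequently at most $C\varrho^2\delta^{-2}\log(KN)$.

Dudley's bound (Appendix), truncated at $1/N$, now bounds the Rademacher average by $C\varrho N^{-1/2}\log^{3/2}(KN)$. Symmetrization and $\mathbb E\varrho\le\sqrt{5M}$ finish the proof. □

## 4 The accuracy of the algorithm

**Theorem 4.1** *Let $1\le p<\infty$ and $N\ge C\varepsilon^{-2}n\log^3(n/\varepsilon)$. For any $n$ demand functions in $X_p$, the algorithm returns an $\varepsilon$-faithful model with probability at least $0.9$.*

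*Proof* Let $P$ have density $\sigma_A/S$, and put $b_i=(a_i-a_1)(S/\sigma_A)^{1/p}$ on $\{\sigma_A>0\}$. Outside this set all demand functions coincide. By (2), $Pf_\lambda=\Phi(\lambda)$ and $P_Nf_\lambda=\tilde\Phi(\lambda)$.

Condition (5) holds with $O=\{1,\dots,n\}$, $D_{io}=\|a_i-a_o\|^p$ and $M=S$. By Lemma 3.1, $M\le Cn$. Take $\mu$ uniform and $K=2n$.

If $\lambda$ has at most one nonzero entry, then $\Phi(\lambda)=\tilde\Phi(\lambda)=0$. Otherwise let $a_o$ be a demand function nearest to a minimizer $x$ in (2). Then $\|a_i-a_o\|\le2\|a_i-x\|$ for all $i$, so

$$0<B:=\sum_i\lambda_iD_{io}\le2^p\Phi(\lambda).$$

The vector $\lambda/B$ is admissible. By Proposition 3.1 and Markov's inequality, with probability at least $0.9$ we have $|\tilde\Phi(\lambda)-\Phi(\lambda)|\le2^{-p-1}\varepsilon B$ for all $\lambda$ simultaneously. Corollary 2.1 applies. □

**Example 4.1** For the Weber objective $\sum_iw_i\|x-a_i\|$, with $w_i>0$, the moving facility can be written explicitly. Let $y$ solve the problem in a faithful model, with value $W$, and suppose that $y\ne\tilde a_i$ for all $i$. Put

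$$\lambda_i=w_i\|y-\tilde a_i\|^{1-p},\qquad x(t)=m_\lambda(a(t)).$$

Then $\Phi(\lambda)\le(1+\varepsilon)^pW$, and Hölder's inequality gives

$$\sum_iw_i\|x-a_i\|\le\Phi(\lambda)^{1/p}W^{1-1/p}\le(1+\varepsilon)W .$$

Hence $x$ is optimal within a factor $(1+\varepsilon)^2$. Once the static problem is solved, the position of the facility depends only on the current demand. Since $m_\lambda$ is Lipschitz, $x$ belongs to the Sobolev space $W^{1,p}$ whenever the demand functions do.

For $p=2$ we have $\Phi(\lambda)=\sum_{i<j}\lambda_i\lambda_j\|a_i-a_j\|^2/\sum_i\lambda_i$, so Carathéodory's theorem gives an exact model with $\binom n2$ epochs. For every other $p$, both the factor $n$ and the factor $\varepsilon^{-2}$ in Theorem 4.1 are needed.

**Theorem 4.2** *Let $1\le p<\infty$ and $p\ne2$. For $0<\varepsilon<c$ and $n\ge C\log(1/\varepsilon)$, there are $n$ step functions for which every $\varepsilon$-faithful sampled model has at least $n\varepsilon^{-2}(\log(1/\varepsilon))^{-C}$ epochs.*

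*Proof* Let $d$ be the least even integer with $2^d\ge\varepsilon^{-2}$. Divide $I$ into $\lfloor(n-1)/(2d)\rfloor$ blocks, and each block into $2^d$ equal parts indexed by $\chi\in\{\pm1\}^d$. Each block receives $2d$ demand functions, equal to $\pm\chi_j$ in the first coordinate on that block and zero elsewhere. Add the zero function, and complete the family arbitrarily.

It suffices to show that each block contains $N_0\ge d^{-C}\varepsilon^{-2}$ sampled epochs. Fix a block. Let $\nu(\chi)$ be the total weight of the first-coordinate epochs sampled in part $\chi$, divided by the length of the block. Let $\nu_0$ be the uniform probability on the cube.

For $y\in\{\pm1\}^d$, $0\le\theta\le1/d$ and $w\ge0$, give weight $1/d\pm\theta y_j$ to $\pm\chi_j$, weight $w$ to the zero function, and weight $0$ to the others. On part $\chi$ the integrand in (2) equals $\psi_w(\theta\langle y,\chi\rangle)$, where

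$$\psi_w(z)=\min_{|\xi|\le1}\big\{(1+z)(1-\xi)^p+(1-z)(1+\xi)^p+w|\xi|^p\big\}\in[0,2].$$

Outside the block it vanishes. Corollary 2.1 gives

$$\Big|\int\psi_w(\theta\langle y,\chi\rangle)\,d(\nu-\nu_0)(\chi)\Big|\le C\varepsilon.\tag{8}$$

Since $\psi_w(0)=2$, the total mass $|\nu|$ is $1+O(\varepsilon)$.

We next construct a linear combination $H(u)$ of at most two functions $\psi_w(\theta u)$, with coefficients bounded by $d^C$, such that for some $\gamma\in[1,2)$

$$H(u)=|u|^\gamma+O(d^{-2})\qquad(|u|\le d).\tag{9}$$

*Case $p=1$.* Here $\psi_0(z)=2-2|z|$. Take $\theta=1/d$ and $\gamma=1$.

*Case $p>2$.* The expression in braces is $2-2pz\xi+w|\xi|^p$ plus a term between $0$ and $C\xi^2$. With $w=\alpha^{1-p}$ and $\gamma=p/(p-1)$, this gives, for small $\alpha$,

$$\psi_w(z)=2-(p-1)\alpha|2z|^\gamma+O(\alpha^2).$$

Take $\theta=1/d$ and $\alpha=d^{-4}$, and rescale $2-\psi_w(\theta u)$.

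*Case $1<p<2$.* For $w=0$ and $|z|\le1/2$, the expression is uniformly strongly convex in $\xi$. Its minimizer is

$$\xi_0=\tanh\Big(\frac{\operatorname{artanh}z}{p-1}\Big)=\frac z{p-1}\big(1+O(z^2)\big).$$

As $|\xi|^p$ is Lipschitz on $[-1,1]$, we get $\psi_w(z)-\psi_0(z)=w|\xi_0|^p+O(w^2)$. Take $\theta=d^{-3}$, $w=d^{-8}$ and $\gamma=p$, and rescale this difference. This establishes (9) in every case.

Let $H_l$ be the Fourier coefficient of $H(\sum_j\chi_j)$ at a character $\chi_J=\prod_{j\in J}\chi_j$ with $|J|=l$. For even $l\ge2$, the identity

$$|u|^\gamma=c_\gamma\int_0^\infty(1-\cos su)\,s^{-1-\gamma}ds$$

shows that the corresponding coefficient of $|\sum_j\chi_j|^\gamma$ has absolute value

$$c_\gamma\int_0^\infty\sin^ls\,\cos^{d-l}s\;s^{-1-\gamma}ds .$$

The integrand is nonnegative because $d$ and $l$ are even. On $[0,\pi/2]$, the function $q(s)=\binom dl^{1/2}\sin^ls\cos^{d-l}s$ lies in $[0,1]$. Hence

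$$\int_0^{\pi/2}q\,ds\ge\int_0^{\pi/2}q^2\sin2s\,ds=\frac1{d+1}.$$

By (9) and Parseval's identity, $\binom dl^{1/2}|H_l|\ge c/d-O(d^{-2})$. For small $\varepsilon$ it follows that $|H_l|\ge cd^{-1}2^{-d/2}$ for every even $l$ with $2\le l\le d$.

Put $\hat\nu(J)=\sum_\chi\nu(\chi)\chi_J$. Apply (8) to the terms of $H$, square, and average over $y$. We obtain

$$d^C\varepsilon^2\ge\sum_{J\ne\emptyset}H_{|J|}^2\hat\nu(J)^2\ge cd^{-2}2^{-d}\Big(\sum_{|J|\text{ even}}\hat\nu(J)^2-|\nu|^2\Big).$$

The sum $\sum_{|J|\text{ even}}\chi_J\chi'_J$ equals $2^{d-1}$ if $\chi'=\pm\chi$, and $0$ otherwise. Therefore

$$\sum_{|J|\text{ even}}\hat\nu(J)^2\ge2^{d-1}\sum_\chi\nu(\chi)^2\ge2^{d-1}|\nu|^2/N_0 .$$

Thus $1/(2N_0)\le2^{-d}+d^C\varepsilon^2$, which gives the required bound. □

In the classical multifacility problem, the objective also depends on the distances between the new facilities. The same algorithm covers this case with more epochs.

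**Theorem 4.3** *Let $1\le p<\infty$ and $N\ge C\varepsilon^{-2}nk(n+k)\log(nk/\varepsilon)$. With probability at least $0.9$, the model returned by the algorithm has the following property. For all $x_1,\dots,x_k\in X_p$ there are $y_1,\dots,y_k\in\ell_p^N$ with*

$$\|y_u-\tilde a_i\|\le(1+\varepsilon)\|x_u-a_i\|,\qquad\|y_u-y_v\|\le(1+\varepsilon)\|x_u-x_v\|$$

*for all $u,v,i$. The same holds with the dynamic and static models interchanged.*

*Proof* Call the $E=nk+\binom k2$ pairs in the statement *links*. For weights $\lambda\in\mathbb R^E_+$, define $\varphi$, $\Phi$ and $\tilde\Phi$ by minimizing the weighted sum of the $p$-th powers of the link lengths. Formula (2) remains valid, by measurable selection of a minimizer. Lemma 2.1 and Corollary 2.1 hold with the same proofs. Define $P$, $b_i$ and $f_\lambda$ as in Theorem 4.1.

For each $t$, the map $a_i\mapsto b_i(t)$ is $S^{1/p}$-Lipschitz. Extend it to $X_p$ by McShane's theorem, and evaluate the extension at optimal facilities for $\lambda$. This shows that $f_\lambda\le S\Phi(\lambda)$. It is therefore enough to bound

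$$Z=\sup_{\Phi(\lambda)=1}|P_Nf_\lambda-1| .$$

Fix the sample, and let $\Phi(\lambda)=1$. Let $G$ be the set of finite numbers $|b_i(t_j)-b_l(t_j)|^{-p}$, and put $Q=(nEN)^C$ with $C$ large. Call a link $e$ *isolated* if $[\lambda_e/Q,\lambda_eQ]$ misses $G$. Raise the weight of each isolated link to $\gamma_e/Q$, where $\gamma_e$ is the next element of $G\cup\{\infty\}$ above $\lambda_e$. An infinite weight forces length zero.

We claim that this changes each $f_\lambda(t_j)$ by at most $1/(2N)$. Take an optimal configuration on the real line for $t_j$, inside the range of the values $b_i(t_j)$. Each link $e$ has length at most $(S/\lambda_e)^{1/p}$.

Consider a gap of length $h$ between consecutive values $b_i(t_j)$. Collapse the portions of this gap covered by isolated links with $h^{-p}<\lambda_e/Q$, and stretch the remainder uniformly so that the endpoints stay fixed. The collapsed fraction is at most $E(S/Q)^{1/p}$. Do this in every gap.

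No link grows by a factor larger than $(1-E(S/Q)^{1/p})^{-1}$. An isolated link retains length only in gaps with $h^{-p}\ge\gamma_e$, so its cost under the raised weight is at most $n^p/Q$. Since $S\le N$, the claim follows.

Every finite weight is now within a factor $Q$ of an element of $G$. Round it up to an integer power of $1+1/Q$. This leaves at most $(nEN)^C$ possible values for each weight, and the total change in each $f_\lambda(t_j)$ is at most $1/N$.

On the sample, the class thus has a uniform $2/N$-net of at most $e^H$ of its members, where $H=CE\log(nEN)$. Also $P_Nf_\lambda^2\le S(1+Z)$. Symmetrization and the finite class bound (Appendix) give

$$\mathbb EZ\le C/N+C\big(SH(1+\mathbb EZ)/N\big)^{1/2}.$$

By Lemma 3.1 and the choice of $N$, $\mathbb EZ\le\varepsilon/20$. Markov's inequality completes the proof. □

## 5 Location-allocation with arbitrarily many demand functions

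Fix weights $w_i>0$ and an exponent $r\ge1$. For a partition $\Pi$ of $\{1,\dots,n\}$, let

$$\operatorname{cost}(\Pi)=\sum_{J\in\Pi}\ \min_{x\in X_p}\sum_{i\in J}w_i\|x-a_i\|^r,$$

and define $\widetilde{\operatorname{cost}}(\Pi)$ in the same way for a static model. For $r=1$, minimizing over partitions into at most $k$ parts is the $k$-median, or multisource Weber, problem.

**Theorem 5.1** *Let $1\le p,r<\infty$ and $k\ge1$. For any finite weighted family of demand functions in $X_p$, there is a static model of dimension at most*

$$C_{p,r}\,k\,\varepsilon^{-(p^2+3p+2r)}\log^3(k/\varepsilon)$$

*such that every partition $\Pi$ into at most $k$ parts satisfies*

$$(1+\varepsilon)^{-1}\operatorname{cost}(\Pi)\le\widetilde{\operatorname{cost}}(\Pi)\le(1+\varepsilon)\operatorname{cost}(\Pi).$$

This model is not a sampled one in the sense of Definition 2.1. We remove the high peaks of each trajectory before sampling and record their norm in additional coordinates. We first give the construction relative to a set of reference trajectories.

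Let $O$ be a nonempty proper subset of the indices, with $|O|\le k$. Assign to each $i$ a reference $c_i\in\{a_o:o\in O\}$, with $c_o=a_o$ for $o\in O$. Put $e_i=a_i-c_i$ and $\rho_i=\|e_i\|$. In a static model, let $\tilde\rho_i$ be the distance from $\tilde a_i$ to the image of $c_i$. Let $\mu$ be a strictly positive probability vector on the complement of $O$.

**Proposition 5.1** *Let $0<\delta<1$ and $L=k+1/\delta$. There is a static model of dimension at most $CL\varepsilon^{-p-3}\log^3(L/\varepsilon)$ such that*

$$|\tilde\Phi(\lambda)-\Phi(\lambda)|\le C\varepsilon\Big(1+\Phi(\lambda)+\sum_i\lambda_i\rho_i^p\Big)\tag{10}$$

*whenever $\lambda_i\rho_i^p\le\mu_i/\delta$ for all $i\notin O$, and*

$$\sum_{i\notin O}\mu_i\exp(\tilde\rho_i^p/\rho_i^p)\le C.\tag{11}$$

*Proof* *Construction.* Let

$$\omega=\frac1k\,\sigma_{\{a_o:o\in O\}}+\sum_{i\notin O}\mu_i\frac{|e_i|^p}{\rho_i^p}.$$

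By Lemma 3.1, $1\le\int\omega\le C_0$ for a constant $C_0$. Subtract one reference from all the functions and multiply by $(\int\omega/\omega)^{1/p}$. As in Theorem 4.1, this transfers the problem to the probability $P$ with density $\omega/\int\omega$, without changing the distances or $\Phi$. We may thus assume that, everywhere,

$$|a_o-a_{o'}|^p\le C_0k\|a_o-a_{o'}\|^p\quad(o,o'\in O),\qquad\sum_{i\notin O}\mu_i|e_i|^p/\rho_i^p\le C_0.\tag{12}$$

Put $M=C_0L\varepsilon^{-p-1}$, and define

$$z_i=e_i\mathbf 1_{\{|e_i|^p>M\rho_i^p\}},\qquad b_i=a_i-z_i,\qquad h_i=\|z_i\|\le\rho_i .$$

Then $P(z_i\ne0)\le1/M$. By (12), $h_i>0$ implies $\mu_i<\varepsilon^{p+1}/L$. The indices with $h_i>0$ can therefore be divided into at most $1+L\varepsilon^{-p-1}$ groups, each of $\mu$-mass at most $2\varepsilon^{p+1}/L$.

Draw $N=\lceil CM\varepsilon^{-2}\log^3(L/\varepsilon)\rceil$ epochs from $P$. The first $N$ coordinates of $\tilde a_i$ are $N^{-1/p}b_i(t_j)$. There is one further coordinate for each group, equal to $h_i$ if $i$ belongs to the group and to $0$ otherwise. Thus

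$$\tilde\Phi(\lambda)=P_Nf_\lambda+\Psi(\lambda),$$

where $f_\lambda=\varphi(\lambda,b(\cdot))$ and $\Psi$ is the minimum cost in the group coordinates.

Fix $\lambda\ne0$ as in the statement. Let $a_o$ be a reference nearest to a minimizer $x$ in (2), and put

$$d_i=\|c_i-a_o\|,\qquad B=1+\sum_i\lambda_i(d_i^p+\rho_i^p),\qquad\Lambda=\sum_i\lambda_i,\qquad T=B/\Lambda .$$

Since $d_i\le2\|x-a_i\|+2\rho_i$, it suffices to bound the left side of (10) by $C\varepsilon B$. We do so in three steps.

*Step 1: removing the peaks.* By (12), at every epoch both $\sum_i\lambda_i|a_i-a_o|^p$ and $\sum_i\lambda_i|b_i-a_o|^p$ are at most $CLB$. Let $x$ be the pointwise minimizer for either family. By (3) and (12),

$$|x-c_i|^p\le CL(T+d_i^p)\quad\text{everywhere}.$$

Where $z_i\ne0$ we have $b_i=c_i$ and $a_i=c_i+z_i$. Elsewhere $a_i=b_i$. Hence (4) gives

$$\big|\|x-a_i\|^p-\|x-b_i\|^p-h_i^p\big|\le\varepsilon h_i^p+C\varepsilon^{1-p}L(T+d_i^p)/M .$$

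Sum with weights $\lambda_i$, and use both minimizers. We obtain

$$\Big|\Phi(\lambda)-Pf_\lambda-\sum_i\lambda_ih_i^p\Big|\le C\varepsilon B.\tag{13}$$

*Step 2: the group coordinates.* Evaluation at the origin gives $\Psi(\lambda)\le\sum_i\lambda_ih_i^p\le B$. By (3), a minimizer $y$ satisfies $\Lambda\|y\|^p\le2^pB$.

At most $\varepsilon^{-p}$ groups have $\lambda$-mass above $\varepsilon^p\Lambda$. Each contributes at most $2\varepsilon^{p+1}$ to $\sum_i\lambda_ih_i^p$, and we discard them. For $i$ in any other group $G$, inequality (4) gives

$$|y_G-h_i|^p\ge(1-\varepsilon)h_i^p-C\varepsilon^{1-p}|y_G|^p .$$

Summing with weights $\lambda_i$ shows that

$$0\le\sum_i\lambda_ih_i^p-\Psi(\lambda)\le2\varepsilon+\varepsilon B+C\varepsilon\Lambda\|y\|^p\le C\varepsilon B.\tag{14}$$

*Step 3: sampling.* Condition (5) holds with $D_{io}=(\|c_i-a_o\|+\rho_i)^p$. For each $i\notin O$ with $M\rho_i^p\le\varepsilon^p(T+d_i^p)$, transfer the weight $\lambda_i$ to its reference. Call the resulting vector $\lambda'$.

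At every epoch, the sum of $\lambda_i|b_i-c_i|^p$ over the transferred indices is at most $2\varepsilon^pB$. By Minkowski's inequality, the transfer changes each of $(Pf_\lambda)^{1/p}$ and $(P_Nf_\lambda)^{1/p}$ by at most $2\varepsilon B^{1/p}$.

Every remaining $i\notin O$ satisfies

$$\lambda_i(T+d_i^p+\rho_i^p)\le2M\varepsilon^{-p}\mu_i/\delta .$$

Therefore $\lambda'/(2^pB)$ is admissible with origin $o$ and $K=4ML\varepsilon^{-p}$, for the probability vector equal to $\mu_i/2$ outside $O$ and $1/(2|O|)$ on $O$.

By Proposition 3.1, with probability at least $0.9$ we have $|P_Nf_{\lambda'}-Pf_{\lambda'}|\le\varepsilon B$ for all these $\lambda$ simultaneously. Since $Pf_{\lambda'}\le2^pB$, undoing the transfer gives

$$|P_Nf_\lambda-Pf_\lambda|\le C\varepsilon B .$$

Together with (13) and (14), this proves (10).

Finally, $\tilde\rho_i^p=P_N|b_i-c_i|^p+h_i^p$. Since $N\ge M$, the variable $P_N|b_i-c_i|^p/\rho_i^p$ is a sum of independent variables in $[0,1]$ with total mean at most $1$. Thus $\mathbb E\exp(\tilde\rho_i^p/\rho_i^p)\le e^3$, and (11) holds with probability at least $0.9$. Some sample satisfies both conclusions. □

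*Proof of Theorem 5.1* Constants may now depend on $r$, and we may assume that $\varepsilon$ is small. Let $V$ be the least cost of a partition into at most $k$ parts. If $V=0$, then $n\le k$ and Theorem 4.1 applies.

Otherwise, add the facilities of an optimal solution to the demand family, with weight zero unless they are already present. Use them as references, assigning each function to a nearest one. Put $\mu_i=w_i\rho_i^r/V$. Apply Proposition 5.1 with accuracy $\varepsilon^p$ and $\delta=\varepsilon^{2r}/k$.

Given $x\in X_p$, inequality (10) allows us to apply Lemma 2.1 in the static model with

$$D_i=(1+C\varepsilon^p)\|x-a_i\|^p+C\varepsilon^p\rho_i^p,\qquad\eta=C\varepsilon^p,\qquad\kappa_i=\frac{\mu_i}{\delta\rho_i^p},$$

where $\kappa_i=\infty$ on $O$. We obtain a point $y$ and slacks $s_i$. The set $E=\{i\notin O:s_i>\varepsilon^p\rho_i^p\}$ has $\mu(E)\le C\delta$. Moreover,

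$$\|y-\tilde a_i\|\le(1+C\varepsilon)\|x-a_i\|+C\varepsilon\rho_i+C(\rho_i+\tilde\rho_i)\mathbf 1_E(i).\tag{15}$$

For $i\notin E$, this follows by taking $p$-th roots. For $i\in E$, use the triangle inequality through the reference of $i$, which has zero residual and zero slack.

Apply (15) to an optimal facility of each part of $\Pi$. The union $E^*$ of the exceptional sets has $\mu(E^*)\le C\varepsilon^{2r}$. By the Cauchy–Schwarz inequality and (11),

$$\sum_{i\in E^*}w_i(\rho_i+\tilde\rho_i)^r=V\sum_{i\in E^*}\mu_i(1+\tilde\rho_i/\rho_i)^r\le C\varepsilon^rV .$$

Minkowski's inequality now gives

$$\widetilde{\operatorname{cost}}(\Pi)^{1/r}\le(1+C\varepsilon)\operatorname{cost}(\Pi)^{1/r}+C\varepsilon V^{1/r}.$$

For small $\varepsilon$, (10) also holds with $\tilde\Phi$ in place of $\Phi$ on its right side, after changing $C$. The same argument, with Lemma 2.1 applied in $X_p$, therefore gives the last inequality with the two costs interchanged. Since $V\le\operatorname{cost}(\Pi)$, their ratio is $1+O(\varepsilon)$. Replacing $\varepsilon$ by a small multiple of it finishes the proof. □

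For $p=1$, the exponent of $k$ in Theorem 5.1 cannot be replaced by a smaller one valid for all $\varepsilon$. Indeed, with $n=k+1$ and unit weights, the partition that joins only $i$ and $j$ costs $2^{1-r}\|a_i-a_j\|^r$. The model must then preserve all mutual distances. Andoni et al. (2011) proved that embedding $n$ points of $L^1$ into $\ell_1^N$ with distortion $1+\varepsilon$ can require $N\ge n^{1-O(1/\log(1/\varepsilon))}$.

## 6 Final remarks

A dynamic location problem cannot be solved one epoch at a time, but a small set of epochs, treated jointly, determines it to any prescribed accuracy. The reduction requires no regularity of the trajectories and no convexity or differentiability of the objective, and it is not confined to $p\le2$. The selection of the epochs does use the demand functions and their mutual distances.

Several quantitative questions remain. Theorems 4.1 and 4.2 leave a logarithmic gap, and the lower bound concerns sampled models only. We do not know whether the dependence on $k$ in Theorem 4.3 is necessary. The power of $1/\varepsilon$ in Theorem 5.1 has not been optimized, and for $1<p<\infty$, $p\ne2$, we do not know the best dependence on $k$.

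## Appendix

We state the standard results used above. For the first three, see Ledoux and Talagrand (1991) or Wainwright (2019, Chapters 4 and 5). For a bounded class $\mathcal F$ and a fixed sample, the Rademacher average is

$$\mathcal R=\mathbb E_\zeta\sup_{f\in\mathcal F}\Big|\frac1N\sum_j\zeta_jf(t_j)\Big|,$$

where the $\zeta_j$ are independent uniform signs. Suppose that $\|f\|_N\le\varrho$ for all $f\in\mathcal F$.

1. *Symmetrization.* $\mathbb E\sup_f|P_Nf-Pf|\le2\,\mathbb E\mathcal R$.
2. *Finite class bound.* If $\mathcal F$ is finite, then $\mathcal R\le\varrho\sqrt{2\log(2|\mathcal F|)/N}$.
3. *Dudley's bound.* Let $Q(\delta)$ be the largest size of a subset of $\mathcal F$ with mutual $\|\cdot\|_N$-distances above $\delta$. For $0<\alpha\le\varrho$,
$$\mathcal R\le C\alpha+\frac C{\sqrt N}\int_\alpha^\varrho\sqrt{\log(2Q(\delta))}\,d\delta .$$
4. *McShane's theorem* (McShane 1934). A real Lipschitz function on a subset of a metric space extends to the whole space with the same Lipschitz constant.

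Our classes depend continuously on a finite dimensional parameter, so their suprema are measurable.
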